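# The limits of double robustness for nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one entry of a noisy, partially observed matrix can be estimated when we know only that its row and its column have many neighbors. For strongly identified bilinear factor models, Dwivedi et al. showed that doubly robust nearest neighbors (DR-NN) multiplies the biases of unit and time nearest neighbors and adds their variances. We show that, with exact neighbors and a constant sampling rate, this formula is the limit of polynomial-time estimation when the rest of the matrix is arbitrary. (1) DR-NN itself loses the product, but a spectral pruning of its neighbors restores it. (2) The sum of variances is the minimax rate over all estimators, up to logarithmic factors. (3) Under the bipartite planted clique conjecture, no polynomial-time estimator improves the product of biases by a polynomial factor. We also find the rates for approximate neighbors, and show that the formula fails for tensors.

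## 1. Introduction

Nearest neighbor (NN) methods impute an outcome from the outcomes of similar units or similar time points. They are used in recommender systems and panel data because they come with guarantees for individual entries. Consider an unknown matrix $\Theta\in[-1,1]^{N\times T}$, whose rows are units and whose columns are time points. We observe
$$
Y_{js}=\theta_{js}+\varepsilon_{js}\quad\text{whenever } A_{js}=1, \tag{1}
$$
and wish to estimate a single entry $\theta_{it}$.

Unit-NN averages column $t$ over the rows that resemble row $i$. Time-NN averages row $i$ over the columns that resemble column $t$. The DR-NN estimate of Dwivedi, Chin, Tomkins, Klasnja, Murphy and Shah [1] averages $Y_{is}+Y_{jt}-Y_{js}$ over both kinds of neighbors. For a bilinear factor model, they bound its squared error by
$$
(\text{unit-NN squared bias})\times(\text{time-NN squared bias})+(\text{sum of the two variances}). \tag{2}
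$$

Their analysis needs two things. The first is local: unit $i$ and time $t$ have neighbors. The second is global: all of $\Theta$ follows a factor model with well-conditioned factor covariances or, in the non-linear case, an analogous convexity condition [1, Assum. 4 and 5]. We ask whether (2) survives without the global condition, and whether either of its terms can then be improved.

**Our contributions.** Suppose that row $i$ occurs $S_1$ times in $\Theta$, that column $t$ occurs $S_2$ times, and that a constant fraction of the entries is observed. Assume nothing else, so that $\Theta$ may have rank of order $N\wedge T$. We show that the best squared error available in polynomial time is
$$
\Big(1\wedge\frac{\sqrt T}{S_2}\Big)\Big(1\wedge\frac{\sqrt N}{S_1}\Big)+\frac1{S_1}+\frac1{S_2}. \tag{3}
$$
The two factors are the squared biases of unit-NN and time-NN in this setting, so (3) is the formula (2). The upper bound holds up to logarithmic factors. The lower bound holds in the exponent and is conditional on planted clique hardness.

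The two parts of (3) have different causes. The variance sum binds every estimator, whereas exhaustive search removes the bias product. The main technical step is a pruning procedure whose selected rows are, on average, much closer to the target than pairwise distances can certify. It needs no bound on the rank and no spectral gap.

**Organization.** Sec. 2 gives the model and the algorithm, and Sec. 3 the main results. Sec. 4 treats tensors and related work, and Sec. 5 concludes. All proofs are in the appendices.

## 2. Problem set-up and algorithm

### 2.1 Data generating mechanism

**Assumption 1 (Missingness and noise).** The $A_{js}$ are i.i.d. Bernoulli$(p)$. The $\varepsilon_{js}$ are i.i.d. and independent of $A$, with mean zero, variance $\sigma^2$, and $\mathbb P(|\varepsilon_{js}|>x)\le2e^{-x^2/2}$. Both $p$ and $\sigma^2$ are known.

**Assumption 2 (Existence of neighbors).** There are unknown sets $I^\star\ni i$ and $J^\star\ni t$, of sizes $S_1\in[2,N/2]$ and $S_2\in[2,T/2]$, such that for all $j\in I^\star$ and $s\in J^\star$,
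$$
\tfrac1T\|\Theta^\top(e_i-e_j)\|^2\le\eta_1,\qquad \tfrac1N\|\Theta(e_t-e_s)\|^2\le\eta_2,\qquad |\theta_{it}-\theta_{is}-\theta_{jt}+\theta_{js}|\le\Delta .
$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix. The first two quantities are the unit and time distances of [1]. The third bounds the bias of an oracle DR-NN that is told $I^\star$ and $J^\star$. The first two conditions imply the third with $\Delta^2=2(T\eta_1\wedge N\eta_2)$, so we assume that $\Delta^2$ is at most this value.

Let $\mathcal M$ be the class of matrices in $[-1,1]^{N\times T}$ satisfying Assum. 2. Let $\mathcal M_0\subset\mathcal M$ be the class with *exact neighbors*, for which $\eta_1=\eta_2=\Delta=0$. Exact neighbors arise in the discrete-factor example of [1], for any link function.

### 2.2 Algorithm

Write $w_I$ for the uniform probability vector on a set $I$, and $X(I,J)=w_I^\top Xw_J$ for a block average of a matrix $X$. Let $Z_{js}=A_{js}Y_{js}/p$.

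#### 2.2.1 An intuitive construction

Take $\Theta\in\mathcal M_0$, $p=1$ and $N\le T$. The squared Euclidean distance between two noisy rows fluctuates by about $\sqrt T$. A row that differs from row $i$ by $\mu$ on $J^\star$ therefore passes as a neighbor when $\mu^2S_2\ll\sqrt T$. This gives unit-NN a squared bias of $\sqrt T/S_2$.

For selected sets $I\supset I^\star$ and $J\supset J^\star$, the bias of DR-NN is
$$(w_{I^\star}-w_I)^\top\Theta\,(w_{J^\star}-w_J).$$
The two vectors sum to zero and have squared norms at most $1/S_1$ and $1/S_2$. We thus obtain the product $\sqrt{NT}/(S_1S_2)$ if the centered rows in $I$ have squared operator norm of order $\sqrt{NT}$. This is also the noise level of the empirical Gram matrix, so any larger direction is visible.

We may therefore compare each row with row $i$ along the large directions only. If there are $r$ of them, the comparison has variance proportional to $r$, and many false neighbors survive. However, the survivors have only enough energy to support $r/2$ directions above a slightly higher threshold. After logarithmically many rounds, no large direction remains.

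#### 2.2.2 Pruned DR-NN for missing and noisy data

We describe the pruning for an $n\times m$ data matrix, a target row $i$ and a radius $a\ge0$. For a set $\mathcal T$ of columns, define
$$
\widehat G(\mathcal T)_{jk}=\sum_{s\in\mathcal T}Z_{js}Z_{ks}\quad(j\ne k),\qquad \widehat G(\mathcal T)_{jj}=\sum_{s\in\mathcal T}\frac{A_{js}(Y_{js}^2-\sigma^2)}p .
$$
This is unbiased for $\Theta_{\mathcal T}\Theta_{\mathcal T}^\top$, where $\Theta_{\mathcal T}$ is the submatrix with columns $\mathcal T$. Fix $\delta\in(0,1/2)$ and put
$$
\ell=\log(NT/\delta),\qquad \tau=\frac{\sqrt{nm}+n}{p},\qquad \kappa=C_1\ell^3\sqrt\tau .
$$
Let $\Lambda$ be the least odd integer exceeding $C_0\ell$, and let $\bar a=\sqrt\Lambda\,a$. The universal constants $C_0$ and $C_1$ are chosen sufficiently large, in that order.

1. Assign each column independently and uniformly to one of the cells $\mathcal T_{b,c}$, where $0\le b<\Lambda$ and $1\le c\le\Lambda$. Call $\mathcal T_b=\bigcup_c\mathcal T_{b,c}$ a batch. Let $H$ be $\Lambda\widehat G(\mathcal T_0)$ with its negative eigenvalues set to zero. Put $I_1=[n]$.

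2. For $b=1,\dots,\Lambda-1$, let $V_b$ be the space of vectors that are supported on $I_b$ and sum to zero. Compress $H$ to $V_b$, and take the orthonormal eigenpairs $(\lambda_k,q_k)_{k\le r_b}$ with $\lambda_k>(12b\kappa)^2$. Let $R_b$ have rows $q_k^\top/\sqrt{\lambda_k}$. Set
$$
\psi_{b,j}=\operatorname*{median}_{c}\big\|\Lambda^2R_b\widehat G(\mathcal T_{b,c})(e_j-e_i)\big\|,\qquad I_{b+1}=\Big\{j\in I_b:\ \psi_{b,j}\le\tfrac32\bar a+\kappa\sqrt{r_b/n}\Big\},
$$
with $\psi_{b,j}=0$ if $r_b=0$.

3. Return the $j\in I_\Lambda$ for which
$$(e_j-e_i)^\top\widehat G([m])(e_j-e_i)\le a^2+C_1\ell^2\big(\sqrt m/p+1/p^2\big).$$

Let $\widehat I$ be the output for the data without column $t$, with $a^2=T\eta_1$. Let $\widehat J$ be the output for the transpose of the data without row $i$, with target $t$ and $a^2=N\eta_2$. The *pruned DR-NN* estimate is
$$
\widehat\theta=Z(i,\widehat J)+Z(\widehat I,t)-Z(\widehat I,\widehat J), \tag{4}
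$$
clipped to $[-1,1]$. It runs in polynomial time and does not use $S_1$, $S_2$ or $\Delta$.

## 3. Main results

### 3.1 Set-up for analysis

Define
$$
\mathbb B^{\rm unit}=1\wedge\frac{\sqrt T}{S_2},\quad \mathbb B^{\rm time}=1\wedge\frac{\sqrt N}{S_1},\quad \mathbb V=\frac1{pS_1}+\frac1{pS_2},\quad \mathbb D=\Delta^2+\frac{T\eta_1}{S_2}+\frac{N\eta_2}{S_1}.
$$
The term $\mathbb D$ vanishes for exact neighbors. The lower bounds use $\mathcal N(0,1)$ noise.

For asymptotic statements we use *polynomial scaling*. Writing $(N_1,N_2)=(N,T)$, this means $N_k=\lceil\nu^{a_k}\rceil$ and $S_k=\lceil\nu^{s_k}\rceil$, with fixed $0<s_k<a_k$ and $\nu\to\infty$. We state the hardness hypothesis for arrays of any order $K$.

**Hypothesis PC$_K$.** Fix $0<\gamma<\min_ka_k/2$ and let $m_k=\lceil\nu^{a_k/2-\gamma}\rceil$. No randomized polynomial-time test distinguishes the following $N_1\times\dots\times N_K$ arrays with total error probability tending to zero:

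- an array of independent fair bits;
- the same array with ones planted on a product of independent uniformly random sets of sizes $m_1,\dots,m_K$.

PC$_2$ follows from the bipartite planted clique conjecture [15, Conj. 2.3]. When the $N_k$ are equal, our proofs need only the usual planted clique conjecture, or its version for $K$-uniform hypergraphs [18]. As in [14, 15], algorithms may use real arithmetic and Gaussian sampling.

### 3.2 Non-asymptotic guarantee

**Theorem 3.1 (Double robustness without a factor model).** *Under Assum. 1 and 2, there is a universal constant $C$ such that, with probability at least $1-\delta$,*
$$
(\widehat\theta-\theta_{it})^2\le C\ell^8\Big(\mathbb D+\frac{\mathbb B^{\rm unit}\,\mathbb B^{\rm time}}p+\mathbb V\Big).
$$

See App. A for the proof. The theorem places no restriction on $p$. For exact neighbors with $N=T$ and $S_1,S_2\asymp N$, the error is $\widetilde O(1/(pN))$. Polylogarithmically many observations per row then suffice, whereas the bounds in [1] need $p\gg N^{-1/2}$.

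Without pruning, DR-NN does no better than the smaller of the two biases.

**Proposition 1 (DR-NN loses the product).** *Under polynomial scaling with $p=1$ and $\mathcal N(0,1)$ noise, there is a rank-one $\Theta\in\mathcal M_0$ with the following property. Run DR-NN with the sample split of [1, Rem. 2] and any deterministic thresholds. With probability at least $1/2-o(1)$, either a neighbor set is empty or the squared error is at least*
$$\frac{\mathbb B^{\rm unit}\wedge\mathbb B^{\rm time}}{4\log^2(NT)}.$$

See App. D for the proof.

### 3.3 The sum of variances is the statistical limit

**Theorem 3.2 (Minimax rate).** *Let Assum. 1 hold with $\mathcal N(0,1)$ noise. There are universal constants $c,C>0$ such that the following hold.*

*(a) For every estimator, there is $\Theta\in\mathcal M$ at which its squared error is at least $c\,(1\wedge(\mathbb D+\mathbb V))$ with probability at least $2/5$.*

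*(b) There is an estimator, using the parameters of $\mathcal M$, whose squared error at every $\Theta\in\mathcal M$ is at most $C\ell^4(\mathbb D+\mathbb V)$ with probability at least $1-\delta$.*

See App. B for the proof. Part (a) also shows that the radii $\eta_1$ and $\eta_2$ must enter additively. Their product in [1, Cor. 1] does depend on the global condition.

### 3.4 The product of biases is the computational limit

**Theorem 3.3 (Lower bound in polynomial time).** *Assume PC$_2$, polynomial scaling and $\mathcal N(0,1)$ noise, and fix $\epsilon>0$. For any $p$, no randomized polynomial-time estimator has squared error at most*
$$\nu^{-\epsilon}\,\mathbb B^{\rm unit}\,\mathbb B^{\rm time}$$
*with probability at least $2/3$ at every $\Theta\in\mathcal M_0$ for all large $\nu$. This remains true for matrices of rank at most one.*

See App. C for the proof. Combining the three theorems gives our main conclusion.

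**Corollary 1 (Optimality of the doubly robust formula).** *Let $p$ be constant, with Gaussian noise and polynomial scaling. Up to logarithmic factors, the minimax squared error over $\mathcal M$ is $1\wedge(\mathbb D+\mathbb V)$. Under PC$_2$, the optimal rate in polynomial time is*
$$1\wedge\big(\mathbb D+\mathbb B^{\rm unit}\mathbb B^{\rm time}+\mathbb V\big),$$
*in the sense that (4) attains it up to logarithmic factors and no such estimator improves it by a power of $\nu$.*

**Example (Discrete factors).** Let $N=T$ and $p=1$. Suppose that the types of unit $i$ and time $t$ each have frequency $1/M$, where $M=N^\beta$ and $0<\beta<1/2$. Ignoring logarithmic factors, the worst-case squared errors are as follows.

| Estimator | Squared error |
|---|---|
| DR-NN with distance thresholds | at least $M/\sqrt N$ |
| Pruned DR-NN (optimal exponent in polynomial time, under planted clique) | $M^2/N$ |
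| Best unrestricted estimator | $M/N$ |

The rate $M/N$ is the one obtained in [1, Cor. 2] for well-conditioned bilinear models. It remains the statistical rate with no factor model at all, but efficient estimators must pay another factor of $M$.

## 4. Discussion

### 4.1 The limit of triple robustness

In [1, Sec. 5.1], a triply robust estimate for third-order tensors is derived from an identity in which three errors multiply. One might hope that its squared error is the product of three squared biases plus the sum of three variances.

Consider model (1) for a tensor in $[-1,1]^{N\times\dots\times N}$ of fixed order $K$. Suppose that each of the $K$ slices through the target entry occurs at least $S$ times in its mode, where $\sqrt N\le S\le N/2$. Put $B=\sqrt N/S$ and $\ell=\log(N^K/\delta)$.

**Theorem 4.1 (Rate for tensors).** *(a) Under Assum. 1 with $p\ge1/N$, a polynomial-time estimator has squared error at most $C_K\ell^8B^K/p$ with probability at least $1-\delta$.*

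*(b) Under PC$_K$, polynomial scaling and $\mathcal N(0,1)$ noise, no polynomial-time estimator attains $\nu^{-\epsilon}B^K$ with probability $2/3$ throughout this class, for any $\epsilon>0$.*

See App. E for the proof. A slice has $N^{K-1}$ entries, of which $S^{K-1}$ are copies of the target. The squared bias of NN along one mode is therefore $B^{K-1}$, as in Sec. 2.2.1. The limit $B^K$ is the product of these $K$ squared biases raised to the power $1/(K-1)$, so the full product is attainable only for matrices. For $K=3$ and $S=N^s$ with $1/2<s<3/4$, part (b) rules out the hoped-for rate $B^6+1/S$.

### 4.2 Relation to earlier work

**Entrywise estimation.** Three-term matching estimates also appear in [2, 5]. The entrywise guarantees we know of restrict the whole matrix. They assume a smooth link and regularly distributed factors [2, 3], informative distances [1, 4], or low rank with conditions on the spectrum [6, 7]. Assum. 2 restricts only $S_1$ rows and $S_2$ columns.

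**Arbitrary other rows.** Steinhardt, Valiant and Charikar [8] use a minority of reliable raters to select items of high average quality. Their adversary is stronger than ours, since it sees the reliable ratings, but their guarantee is not entrywise. Filtering along a top eigenspace is an idea from list-decodable mean estimation [9]. The scale $\sqrt{nm}$ for a Gram matrix with corrected diagonal is known from bipartite block models [10, 11]. Our rank-halving argument combines these ideas in a way that retains every true neighbor. The counting step in App. B is borrowed from adaptive data analysis [16].

**Planted submatrices.** Computational gaps for detecting and locating one planted block are due to [12, 13]. The tools in our reduction are rejection kernels, Gaussian cloning and a one-step form of reflection cloning, all from [12, 14]. Thm. 3.3 adapts them to a single entry. Thms. 3.1 and 3.2 show that no matrix in $\mathcal M_0$, whatever its rank, is essentially harder than rank-one instances when $p$ is constant.

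## 5. Conclusion

When only exact neighbors are assumed, the doubly robust formula describes the best polynomial-time error. Its variance term is a statistical barrier and, under planted clique hardness, its bias term is a computational one.

Some questions remain open. For polynomially small $p$, the product terms in Thms. 3.1 and 3.3 differ by a factor $1/p$. Our algorithm uses a known, common noise variance. Finally, our lower bounds concern $\mathcal M$. They do not assert that the rates of [1] are optimal within its smaller class of smooth, strongly identified models.

## Appendix A. Proof of Thm. 3.1: Double robustness without a factor model

Throughout, $C$ and $c$ are universal constants that may change from line to line. "With high probability" (w.h.p.) means with probability at least $1-e^{-C'\ell}$, where $C'$ can be made as large as needed by enlarging the other constants. This absorbs all union bounds over polynomially many events.

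Let $E=Z-\Theta$. Its entries are independent and centered, with $\mathbb E|E_{js}|^k\le k!\,C^kp^{1-k}$. By Bernstein's inequality, the average of $E$ over $q$ fixed entries has absolute value at most
$$
C\Big(\sqrt{\frac{x}{pq}}+\frac{x}{pq}\Big)\quad\text{with probability at least }1-2e^{-x}. \tag{5}
$$

We also use the following form of the matrix Bernstein inequality. Let $X_k$ be independent centered $d_1\times d_2$ matrices, with $\|\sum\mathbb EX_kX_k^\top\|\vee\|\sum\mathbb EX_k^\top X_k\|\le\omega$. Suppose $\sum_k\mathbb P(\|X_k\|>U)\le e^{-x}$, where $x\ge\log(d_1+d_2)$. Then
$$
\Big\|\sum X_k\Big\|\le C(\sqrt{\omega x}+Ux)\quad\text{with probability at least }1-2e^{-x}. \tag{6}
$$
For bounded summands this is [17, Thm. 1.6]. In general, truncate at $U$ and recenter. This does not increase the variance, and by Cauchy–Schwarz it shifts the sum by at most $\sqrt{\omega e^{-x}}$.

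### A.1 Basic decomposition

Because of the clipping, we may assume $\mathbb V\le1$. Before clipping,
$$
\theta_{it}-\widehat\theta=(e_i-w_{\widehat I})^\top\Theta(e_t-w_{\widehat J})-E(i,\widehat J)-E(\widehat I,t)+E(\widehat I,\widehat J). \tag{7}
$$
The next lemma is proved in App. A.4.

**Lemma A.1 (Pruned neighbors).** *Let $\Theta\in[-1,1]^{n\times m}$, $p(n\wedge m)\ge1$ and $\ell\ge\log(nm/\delta)$. Suppose $i\in I^\star$ and $\|\Theta^\top(e_j-e_i)\|\le a$ for all $j\in I^\star$. Then w.h.p. the output $I$ of the pruning contains $I^\star$, and*
$$
\|\Theta^\top(w_{I^\star}-w_I)\|^2\le C\ell^8\Big(a^2+\frac{\sqrt m}p\wedge\frac{\tau}{|I^\star|}\Big).
$$

Since $\mathbb V\le1$, the lemma applies to both $\widehat I$ and $\widehat J$.

### A.2 Bound on the bias

Put
$$x=e_i-w_{I^\star},\quad v=w_{I^\star}-w_{\widehat I},\quad y=e_t-w_{J^\star},\quad v'=w_{J^\star}-w_{\widehat J}.$$
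The first term in (7) is $(x+v)^\top\Theta(y+v')$. As $I^\star\subset\widehat I$, we have $\|v\|^2=1/S_1-1/|\widehat I|\le1/S_1$. Likewise $\|v'\|^2\le1/S_2$. Assum. 2 gives
$$
|x^\top\Theta y|\le\Delta,\qquad (x^\top\Theta v')^2\le\frac{T\eta_1}{S_2},\qquad (v^\top\Theta y)^2\le\frac{N\eta_2}{S_1}. \tag{8}
$$

Let $g=\Theta^\top v$. Lem. A.1 bounds the norm of $g$ without its $t$-th coordinate. For any $s\in J^\star\setminus\{t\}$, we also have $|g_t|\le|g_s|+\sqrt{N\eta_2/S_1}$. Hence
$$
(v^\top\Theta v')^2\le\frac{\|g\|^2}{S_2}\le C\ell^8\Big(\mathbb D+\frac1p\min\Big\{\frac{\sqrt T}{S_2},\frac{\sqrt{NT}+N}{S_1S_2}\Big\}\Big).
$$
The same bound holds with units and times exchanged, and trivially $|v^\top\Theta v'|\le4$. Take the best of these three bounds. Since $N\wedge T\le\sqrt{NT}$ and $\min\{1,b,b',bb'\}=(1\wedge b)(1\wedge b')$ for $b,b'>0$, the squared bias is at most $C\ell^8(\mathbb D+\mathbb B^{\rm unit}\mathbb B^{\rm time}/p)$.

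### A.3 Bound on the variance

The set $\widehat J$ is independent of row $i$, and $\widehat I$ is independent of column $t$. By (5), the first two noise terms in (7) are at most $C\ell\sqrt{\mathbb V}$ w.h.p.

There are at most $N^kT^{k'}$ blocks of size $k\times k'$. Applying (5) with $x=C(k+k')\ell$ and summing over the sizes shows that, w.h.p.,
$$
|E(I,J)|\le C\ell\sqrt{\mathbb V}\quad\text{for all } |I|\ge S_1/4,\ |J|\ge S_2. \tag{9}
$$
This covers the last term of (7) and proves the theorem. ∎

### A.4 Proof of Lem. A.1: Pruned neighbors

Write $M_b=\sqrt\Lambda\,\Theta_{\mathcal T_b}$, $F_b=R_bM_b$ and $|v|_H=\sqrt{v^\top Hv}$. We use two lemmas, proved in App. A.5 and A.6.

**Lemma A.2 (Concentration of Gram matrices).** *The following hold w.h.p.*

*(a) All entries of $\widehat G([m])-\Theta\Theta^\top$ are at most $C\ell^2(\sqrt m/p+1/p^2)$ in absolute value.*

*(b) For every $b$ and $v$, the numbers $|v|_H$, $\|M_b^\top v\|$ and $\|\Theta^\top v\|$ differ by at most $\kappa\|v\|$.*

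**Lemma A.3 (Accuracy of the scores).** *W.h.p., for all $b\ge1$ and all $j$, we have $\frac14\mathrm{Id}\preceq F_bF_b^\top\preceq\frac94\mathrm{Id}$ and*
$$
\big|\psi_{b,j}-\|F_bM_b^\top(e_j-e_i)\|\big|\le\kappa\sqrt{r_b/n}.
$$

The rest of the argument is deterministic on these events.

**True neighbors survive.** For $j\in I^\star$, we have $\|F_bM_b^\top(e_j-e_i)\|\le\frac32\bar a$. So $j$ survives every round of Step 2. It survives Step 3 by Lem. A.2(a).

**The bound from Step 3.** Every $j\in I$ satisfies
$$
\|\Theta^\top(e_j-e_i)\|^2\le\min\big\{4m,\ a^2+C\ell^2(\sqrt m/p+1/p^2)\big\}\le a^2+C\ell^2\sqrt m/p.
$$
The last inequality follows by separating the cases $p^2m\ge1$ and $p^2m<1$. Averaging over $I$ and over $I^\star$ gives the claim with $\sqrt m/p$.

**One round of Step 2.** Let $\Pi_b$ be the orthogonal projection onto the row space of $F_b$. Write $v\in V_b$ as $v_1+v_2$, with $v_1$ in the span of the $q_k$ and $v_2$ orthogonal to it. Then $M_b^\top v_1$ lies in the row space of $F_b$, and $|v_2|_H\le12b\kappa\|v\|$. By Lem. A.2(b),
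$$
\|(\mathrm{Id}-\Pi_b)M_b^\top v\|\le(12b+1)\kappa\|v\|\qquad(v\in V_b). \tag{10}
$$
Moreover $\|\Pi_bz\|\le2\|F_bz\|$ for every $z$. Lem. A.3 therefore gives
$$
\|\Pi_bM_b^\top(e_j-e_i)\|\le3\bar a+4\kappa\sqrt{r_b/n}\qquad(j\in I_{b+1}). \tag{11}
$$

**The rank halves.** Suppose that $\bar a<\kappa\sqrt{r_b/n}$. Let $X$ have the vectors in (11) as its rows. Then $\|X\|_F^2\le49\kappa^2r_b$, so at most $r_b/2$ singular values of $X$ exceed $10\kappa$. Vectors $v\in V_{b+1}$ sum to zero, so $X^\top v=\Pi_bM_b^\top v$.

By (10) and Lem. A.2(b), there is a subspace of $V_{b+1}$ of codimension at most $r_b/2$ on which
$$
|v|_H\le\big(10+(12b+1)+1\big)\kappa\|v\|=12(b+1)\kappa\|v\|.
$$
The Courant–Fischer theorem gives $r_{b+1}\le r_b/2$.

**Termination.** We have $r_1\le n<2^{\Lambda-2}$, so some round $b<\Lambda$ satisfies $\kappa\sqrt{r_b/n}\le\bar a$. In that round, the right side of (11) is at most $7\bar a$.

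Take $v=w_{I^\star}-w_I$. Since $I^\star\subset I\subset I_{b+1}$, we have $v\in V_b$, $\|v\|^2\le1/|I^\star|$ and $\|\Pi_bM_b^\top v\|\le14\bar a$. By (10) and Lem. A.2(b),
$$
\|\Theta^\top v\|\le14\bar a+\frac{(12\Lambda+2)\kappa}{\sqrt{|I^\star|}}.
$$
Squaring gives the claim with $\tau/|I^\star|$. ∎

### A.5 Proof of Lem. A.2: Concentration of Gram matrices

W.h.p., every $|Y_{js}|$ is at most $C\sqrt\ell$ and every column has at most $C(np+\ell)$ observations. Consequently $|E_{js}|\le C\sqrt\ell/p$ and $\|Ee_s\|^2\le C\ell^2n/p$. These bounds supply the truncation levels in (6).

Part (a) follows from (6) with $\omega=Cm/p^2$ and $U=C\ell/p^2$. For part (b) we make two comparisons.

**Comparing $H$ with $M_0$.** Condition on the batches and write $\mathcal T=\mathcal T_0$. Then
$$
\widehat G(\mathcal T)-\Theta_{\mathcal T}\Theta_{\mathcal T}^\top=\Theta_{\mathcal T}E_{\mathcal T}^\top+E_{\mathcal T}\Theta_{\mathcal T}^\top+W+D.
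$$
Here $W$ is the off-diagonal part of $E_{\mathcal T}E_{\mathcal T}^\top$, and $D$ is diagonal with
$$D_{jj}=\sum_{s\in\mathcal T}\big[A_{js}(Y_{js}^2-\sigma^2)/p-\theta_{js}^2-2\theta_{js}E_{js}\big].$$
Let $P$ project onto the row space of $\Theta_{\mathcal T}$, which has dimension at most $n$. We apply (6) three times.

- For $E_{\mathcal T}P=\sum_{j,s}E_{js}e_j(Pe_s)^\top$, take $\omega=Cn/p$ and $U=C\sqrt\ell/p$. As $np\ge1$, this gives $\|E_{\mathcal T}P\|\le C\ell^{3/2}\sqrt\tau$.
- The matrix $W$ is a sum over columns. The expected square of each summand is diagonal, with entries at most $Cn/p^2$. Taking $\omega=Cnm/p^2$ and $U=C\ell^2n/p$ gives $\|W\|\le C\ell^3\tau$.
- For each $D_{jj}$, take $\omega=Cm/p$ and $U=C\ell/p$. This gives $\|D\|\le C\ell^2\tau$.

Thus, with $k=C\ell^2\sqrt\tau$, every unit vector $v$ satisfies
$$|v^\top\Lambda\widehat G(\mathcal T)v-y^2|\le2yk+k^2,\qquad y=\|M_0^\top v\|.$$
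In particular $\Lambda\widehat G(\mathcal T)\succeq-2k^2\mathrm{Id}$. Hence
$$(y-k)^2-2k^2\le|v|_H^2\le(y+k)^2+2k^2,$$
and so $\big||v|_H-y\big|\le3k$.

**Comparing $M_b$ with $\Theta$.** Let $x_0=\Lambda n\ell$. For $x\ge x_0$, put $z_s=(\Theta\Theta^\top+x\,\mathrm{Id})^{-1/2}\Theta e_s$. Then $\|z_s\|^2\le n/x$ and $\sum_sz_sz_s^\top\preceq\mathrm{Id}$.

Apply (6) to $\sum_s(\Lambda\mathbf 1\{s\in\mathcal T_b\}-1)z_sz_s^\top$ with $\omega=U=\Lambda n/x$. For all unit $v$, now with $y=\|\Theta^\top v\|$, we obtain
$$
\big|\|M_b^\top v\|^2-y^2\big|\le C\sqrt{x_0/x}\,(y^2+x).
$$
Since $y^2\le nm$, a union bound over $O(\ell)$ dyadic values lets us choose $x$ within a factor of two of $y^2\vee x_0$. The right side is then at most $C\sqrt{x_0}\,(y\vee\sqrt{x_0})$. It follows that $\big|\|M_b^\top v\|-y\big|\le C\sqrt{x_0}\le C\ell\sqrt\tau$. The two comparisons prove (b). ∎

### A.6 Proof of Lem. A.3: Accuracy of the scores

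Condition on the batches, and on the data and cell labels in batches $0,\dots,b-1$. This fixes $R_b$ and the event of Lem. A.2(b), which we assume holds. The data and cell labels in batch $b$ retain their distribution. We may assume $r_b\ge1$.

For $v=R_b^\top z$, we have $|v|_H=\|z\|$ and $\|v\|\le\|z\|/(12\kappa)$. Therefore $\|F_b^\top z\|/\|z\|\in[11/12,13/12]$, which proves the first claim. Also $\|R_b\|_F^2\le r_b/\tau$.

**Error from the cell labels.** Fix a cell $\mathcal T=\mathcal T_{b,c}$. Then
$$
\big(\Lambda^2R_b\Theta_{\mathcal T}\Theta_{\mathcal T}^\top-F_bM_b^\top\big)(e_j-e_i)=\sum_{s\in\mathcal T_b}\sqrt\Lambda\,\big(\Lambda\mathbf 1\{s\in\mathcal T\}-1\big)(\theta_{js}-\theta_{is})F_be_s.
$$
Apply (6) with $\omega=9\Lambda^2r_b$ and $U=3\Lambda^{3/2}$. W.h.p., this vector has norm at most $C\ell^{5/2}\sqrt{r_b}$, for every cell. Since $\tau\ge n$, this is at most $\frac12\kappa\sqrt{r_b/n}$.

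**Error from the data.** Condition also on the cell labels, and write
$$
\big(\widehat G(\mathcal T)-\Theta_{\mathcal T}\Theta_{\mathcal T}^\top\big)e_j=\Theta_{\mathcal T}E_{\mathcal T}^\top e_j+\zeta .
$$
For $k\ne j$, we have $\zeta_k=\sum_{s\in\mathcal T}E_{ks}Z_{js}$. The coordinate $\zeta_j$ is a centered function of row $j$. Conditioning on row $j$ shows that the coordinates of $\zeta$ are uncorrelated, and each has variance at most $Cm/p^2$. Therefore
$$
\mathbb E\big\|R_b\big(\widehat G(\mathcal T)-\Theta_{\mathcal T}\Theta_{\mathcal T}^\top\big)e_j\big\|^2\le\frac Cp\|F_b\|_F^2+\frac{Cm}{p^2}\|R_b\|_F^2\le\frac{Cr_b\tau}n,
$$
using $\tau\ge n/p$ and $\tau^2\ge nm/p^2$. The same bound holds for $e_i$.

By Markov's inequality, the data contribute at most $C\Lambda^2\sqrt{r_b\tau/n}\le\frac12\kappa\sqrt{r_b/n}$ to the statistic of a given cell, with probability at least $3/4$. These events are independent across cells. By Hoeffding's inequality, a majority of them hold with probability at least $1-e^{-\Lambda/8}$. The median then has the stated accuracy. ∎

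## Appendix B. Proof of Thm. 3.2: Minimax rate

### B.1 Proof of part (a): Lower bound

Suppose two matrices in $\mathcal M$ differ by $\mu$ in exactly $q$ entries, including $(i,t)$. The Kullback–Leibler divergence between their data is $pq\mu^2/2$. If this is at most $1/50$, Pinsker's inequality bounds the total variation distance by $1/10$. Every estimator then errs by at least $\mu/2$ with probability at least $2/5$ at one of the two matrices.

Choose a set $I$ of $S_1-1$ rows not containing $i$, and a set $J\ni t$ of $S_2$ columns. We use three pairs.

1. Take $\mu\mathbf 1_I\mathbf 1_J^\top$ and $\mu\mathbf 1_{I\cup\{i\}}\mathbf 1_J^\top$, with $25\mu^2=1\wedge(pS_2)^{-1}$. Both lie in $\mathcal M_0$. In the first, the neighbors of row $i$ are zero rows.
2. Take $\mu\mathbf 1_Ie_t^\top$ and $\mu\mathbf 1_{I\cup\{i\}}e_t^\top$, with $25\mu^2=1\wedge(N\eta_2/S_1)$. Row $i$ has exact neighbors, so the double differences vanish. Every time distance is at most $S_1\mu^2/N\le\eta_2$.
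3. Take $0$ and $\mu e_ie_t^\top$, with $5\mu=1\wedge\Delta$. Both lie in $\mathcal M$ because $\Delta^2\le2(T\eta_1\wedge N\eta_2)$.

These pairs and the transposed versions of the first two cover all five terms of $\mathbb D+\mathbb V$. Choose the largest. ∎

### B.2 Proof of part (b): Upper bound

We clip the estimate, and may again assume $\mathbb V\le1$.

**Three independent copies.** Let $1-(1-q)^3=p$, so that $q\ge p/3$. At each observed entry, draw three Bernoulli$(q)$ indicators conditioned on not all being zero. At the other entries set all three to zero. Give copy $c$ the value $Y_{js}+\sqrt3(\xi_c-\bar\xi)$, where $\xi_1,\xi_2,\xi_3$ are fresh standard normals with mean $\bar\xi$.

This produces three independent data sets with sampling rate $q$ and $\mathcal N(0,3)$ noise. Let $Z^1,Z^2,Z^3$ be their inverse-probability weighted matrices.

**The estimator.** Put $h=C\ell^2\sqrt{\mathbb V}+\sqrt{T\eta_1/S_2}$ and start from $I=[N]$. In each of at most $N$ rounds, search in a fixed order for a set $J$ of $S_2$ columns such that
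$$Z^1(I',J)-Z^1(I'',J)>22h\quad\text{for some } I',I''\subset I \text{ of size } S_1.$$
Stop if there is none. Otherwise let $\mu$ be a median of $\{Z^1(j,J):j\in I\}$, put $g_j=Z^2(j,J)$, and apply one of three rules:

- $(+)$ If $g_i>\mu+6h$, delete the rows with $g_j\le\mu+2h$.
- $(-)$ If $g_i<\mu-6h$, delete the rows with $g_j\ge\mu-2h$.
- $(0)$ Otherwise, delete the rows with $|g_j-\mu|>9h$.

Finally, return $Z^3(I,t)$.

**Progress.** By (9), w.h.p. both $Z^1$ and $Z^2$ are within $h$ of $\Theta$ on every block with at least $S_1/4$ rows and exactly $S_2$ columns. Work on this event.

Fewer than $S_1/4$ rows can have $g_j>Z^1(j,J)+2h$. Since $|I|\ge S_1$ in any round performed, rule $(+)$ deletes at least a quarter of $I$. The same holds for $(-)$.

Rule $(0)$ deletes at least one row. Otherwise, the $Z^2$ averages over $I'$ and $I''$ would differ by at most $18h$, and the $Z^1$ averages by at most $22h$. So the search stops within $N$ rounds, and at most $4\log N+1$ rounds use a rule other than $(0)$.

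**True neighbors survive.** There are at most $e^{C\ell^2}$ such sequences of rules. For each sequence, consider an auxiliary run that follows it and never deletes a row of $I^\star$. The sets $J$ chosen in that run depend only on $Z^1$ and on the rows of $Z^2$ outside $I^\star$.

Apply (5) with $x=C\ell^2$. W.h.p., $|Z^2(j,J)-\Theta(j,J)|\le h$ for all $j\in I^\star$ and all sets $J$ in all auxiliary runs. For these $j$ and $J$, Assum. 2 gives $|g_j-g_i|\le3h$, so the rule selected by $g_i$ does not delete $j$. By induction on the rounds, the actual run agrees with the auxiliary run for its own sequence of rules. Hence the final $I$ contains $I^\star$.

**Error at termination.** Apply the stopping condition with $J=J^\star$, comparing $I^\star$ with each subset of $I$ of size $S_1$. Averaging over these subsets gives $|\Theta(I,J^\star)-\Theta(I^\star,J^\star)|\le24h$. Therefore $|\Theta(I,J^\star)-\Theta(i,J^\star)|\le25h$. As in (8),
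$$
|\theta_{it}-\Theta(I,t)|\le\big|(e_i-w_I)^\top\Theta(e_t-w_{J^\star})\big|+25h\le\Delta+\sqrt{N\eta_2/S_1}+25h.
$$
Since $Z^3$ is independent of $I$, (5) bounds the remaining noise by $C\ell\sqrt{\mathbb V}$. ∎

## Appendix C. Proof of Thm. 3.3: Lower bound in polynomial time

We argue for arrays of any fixed order $K$ in which the mode-$k$ slice through the target occurs at least $S_k$ times. Put $\mathbb B=\prod_k(1\wedge\sqrt{N_k}/S_k)$, which equals $\mathbb B^{\rm unit}\mathbb B^{\rm time}$ when $K=2$.

Suppose a polynomial-time estimator has squared error at most $\nu^{-\epsilon}\mathbb B$, with probability at least $2/3$, at all such arrays of rank at most one. Choose $0<\gamma<\min\{\epsilon/K,\min_ka_k/2\}$. We construct a test that contradicts PC$_K$.

We use only that the planted sets have sizes in $[m_k,4m_k]$ and are uniform given their sizes. When all $N_k=N$, take a $K$-uniform hypergraph on $KN$ vertices with a planted clique of size $2Km_1$, and split its vertices into $K$ equal parts. The resulting array has these properties with probability tending to one. This justifies the remark after Hypothesis PC$_K$.

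**Step 1: Gaussian entries.** Let $\mu_0=1/\log\nu$, and let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. The function $f=\min(\varphi_{\mu_0},2\varphi_0)$ has integral at least $1-e^{-c\log^2\nu}$. Replace each bit $1$ by a draw with density proportional to $f$, and each bit $0$ by a draw with density proportional to $2\varphi_0-f$. Both can be sampled by rejection from $\varphi_0$.

Up to total variation $O(e^{-c\log^2\nu})$, a planted bit becomes $\mathcal N(\mu_0,1)$ and a fair bit becomes $\mathcal N(0,1)$. The whole array is thus within $o(1)$ of
$$\mu_0\,x_1\otimes\dots\otimes x_K+\text{standard Gaussian noise}.$$
Here $x_k$ is the indicator of the $k$-th planted set, and $x_k=0$ under the null.

**Step 2: Creating neighbors.** Let $d_k$ be the least element of $\{1,2,4,\dots\}$ with $d_k\ge4S_k/m_k$. Then
$$m_kd_k\le m_k\vee8S_k\le N_k\nu^{-c'}$$
for some fixed $c'>0$ and all large $\nu$. Divide mode $k$ into blocks of length $d_k$ and a shorter remainder. Let $O_k$ act as the orthogonal Sylvester–Hadamard matrix on each block, and as the identity on the remainder. Applying $O_k$ along each mode preserves the noise law and replaces $x_k$ by $O_kx_k$.

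A given planted index lies in the remainder or shares its block with probability $O(m_kd_k/N_k)=o(1)$. So, with probability tending to one, at least $m_k/2$ blocks contain exactly one planted index. Each column of the Hadamard matrix has at least $d_k/2$ entries equal to $d_k^{-1/2}$. Hence at least $m_kd_k/4\ge S_k$ coordinates of $O_kx_k$ equal $d_k^{-1/2}$.

The probability that some block contains $k_0$ or more planted indices is at most $N_k(4m_kd_k/N_k)^{k_0}$. This tends to zero for a large constant $k_0$. Thus we may also assume $\|O_kx_k\|_\infty\le k_0$.

**Step 3: Independent copies.** Let $L$ be an odd integer of order $\log^2\nu$. From the current array $X$, form $X/\sqrt L+\xi_c-\bar\xi$ for $c\le L$, where the $\xi_c$ are independent standard Gaussian arrays with mean $\bar\xi$. Given the planted sets, these copies are independent, with standard Gaussian noise and mean
$$
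\Theta=\mu_0L^{-1/2}\,O_1x_1\otimes\dots\otimes O_Kx_K.
$$
For large $\nu$, the entries of $\Theta$ lie in $[-1,1]$. Retain each entry of each copy independently with probability $p$.

**Step 4: The test.** For every target entry, permuting indices if needed, run the estimator on all $L$ copies and take the median. If the target has the required neighbors, Hoeffding's inequality shows that the median has squared error at most $\nu^{-\epsilon}\mathbb B$ with probability at least $1-e^{-L/18}$.

Under the null, $\Theta=0$ and every target has the required neighbors. Under the alternative, Step 2 provides such a target with value $\mu=\mu_0(L\prod_kd_k)^{-1/2}$. Since $d_k\le1\vee8S_k/m_k$,
$$
\mu^2\ge\frac{c_K\,\nu^{-K\gamma}\,\mathbb B}{\log^4\nu}\gg\nu^{-\epsilon}\mathbb B.
$$
Reject the null if some median exceeds $\mu/2$. There are polynomially many targets, so both error probabilities tend to zero. This contradicts PC$_K$. ∎

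## Appendix D. Proof of Prop. 1: DR-NN loses the product

Put $L=\log(NT)$ and $\mu^2=(\mathbb B^{\rm unit}\wedge\mathbb B^{\rm time})/L^2$, and let $\Theta=\mu\mathbf 1_{I^\star}\mathbf 1_{J^\star}^\top$.

The split in [1] halves the other rows into $\mathbf N_1,\mathbf N_2$ and the other columns into $\mathbf T_1,\mathbf T_2$. Unit neighbors $I\subset\mathbf N_1$ are found by thresholding distances on $\mathbf T_1$. Time neighbors $J\subset\mathbf T_2$ are found by thresholding distances on $\mathbf N_2$.

Condition on the split and on row $i$. Let $\theta$ and $\varepsilon$ be the mean and noise of row $i$ on $\mathbf T_1$. Since $\|\theta\|^2\le\sqrt T/L^2$, with probability tending to one,
$$
\big|\|\varepsilon+\theta\|-\|\varepsilon\|\big|\le\frac{\|\theta\|^2+2|\langle\theta,\varepsilon\rangle|}{\|\varepsilon\|}\le\frac1L.
$$

Rows of $\mathbf N_1$ are selected independently, with probability $q_1$ inside $I^\star$ and $q_0$ outside it. By rotation invariance, these are the probabilities of one ball under two Gaussians with identity covariance whose means are within $1/L$. Their likelihood ratio exceeds $2$ with probability at most $e^{-cL^2}$. Hence $q_1\le2q_0+e^{-cL^2}$, whatever the threshold.

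Let $f_1=|I\cap I^\star|/|I|$, with $f_1=0$ if $I$ is empty. For large $\nu$, the set $\mathbf N_1$ has $n_0\ge N/4$ rows outside $I^\star$. Therefore
$$
\mathbb Ef_1\le S_1q_1\,\mathbb E\frac1{1+\mathrm{Bin}(n_0,q_0)}\le S_1q_1\Big(1\wedge\frac1{n_0q_0}\Big)\le\frac{8S_1}N+S_1e^{-cL^2}\to0.
$$
The same argument applies to $f_2=|J\cap J^\star|/|J|$.

DR-NN averages entries that were not used to select $I$ or $J$. Given nonempty $I$ and $J$, its error is therefore $\mu(1-f_1)(1-f_2)$ plus a centered Gaussian. Since $f_1,f_2\to0$ in probability, the claim follows. ∎

## Appendix E. Proof of Thm. 4.1: Rate for tensors

Part (b) was proved in App. C. For part (a), we clip the estimate and may assume $B^K\le p$.

Prune the $N\times N^{K-1}$ unfolding $\Theta_{(k)}$ along each mode, with $a=0$. Let $I_k$ be the output and $I_k^\star$ a set of $S$ true neighbors containing the target index. Estimate the target by the average of $Z$ over $I_1\times\dots\times I_K$. By Lem. A.1, w.h.p. $I_k\supset I_k^\star$ and
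$$\|\Theta_{(k)}^\top(w_{I_k^\star}-w_{I_k})\|^2\le\frac{C\ell^8N^{K/2}}{pS}.$$

The target equals the average of $\Theta$ over $\prod_kI_k^\star$. Replace $I_k^\star$ by $I_k$ one mode at a time. Each increment is the inner product of the vector above with a tensor product of $K-1$ uniform vectors, whose squared norm is at most $S^{1-K}$. The squared bias is thus at most $C_K\ell^8B^K/p$.

For the noise, apply (5) with $x=C\ell\sum_k|I_k|$ to all boxes whose sides are at least $S$, as in (9). The squared noise is at most $C_K\ell^2/(pS^{K-1})$. This is at most $C_K\ell^2B^K/p$, because $S\le N^{K/2}$. ∎

## References

[1] R. Dwivedi, C. Chin, S. Tomkins, P. Klasnja, S. Murphy and D. Shah. Doubly robust nearest neighbors in factor models. arXiv:2211.14297.

[2] Y. Li, D. Shah, D. Song and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867.

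[3] T. Sadhukhan, M. Paul and R. Dwivedi. Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

[4] Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

[5] I. Fernández-Val, H. Freeman and M. Weidner. Low-rank approximations of nonseparable panel models. arXiv:2010.12439.

[6] C. Borgs, J. Chayes, D. Shah and C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.

[7] Y. Yan and M. J. Wainwright. Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

[8] J. Steinhardt, G. Valiant and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. arXiv:1606.05374.

[9] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

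[10] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. arXiv:1506.06737.

[11] M. Ndaoud, S. Sigalla and A. B. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. arXiv:1911.07987.

[12] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.* 43, 2015.

[13] T. T. Cai, T. Liang and A. Rakhlin. Computational and statistical boundaries for submatrix localization in a large noisy matrix. arXiv:1502.01988.

[14] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[15] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

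[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[18] A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 2018.
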